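# On Well-Posed Scale-Limited Extrapolation and Its Optimal Noise Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A scale-limited signal is an element of a space $\mathcal P_J$ of an orthonormal multiresolution analysis. In the band-limited, spline and compactly supported models, extrapolation from $[-T,T]$ to a long interval $[-\Pi,\Pi]$ is unstable or not unique. We construct multiresolution analyses in which it is Lipschitz stable for all $T$, $\Pi$ and $J$, with no a priori bound on the signal. For $\alpha\ge0$, a model with scaling function in the Sobolev space $H^\alpha$ can satisfy
$$\int_{\mathbf R}|f(t)|^2(1+|t|)^{-s}\,dt\le C\int_{-1}^1|f(t)|^2\,dt,\qquad f\in\mathcal P_0,$$
if and only if $s>2\alpha+1$. When $T\ge2^{-J}$ and $\Pi/T$ is large, the least amplification of noise energy among models of this regularity is $(\Pi/T)(2^J\Pi)^{2\alpha}$, up to an arbitrarily small power of $2^J\Pi$. At the price of a larger $s$, the scaling function can have any finite order of smoothness and decay, and can be arbitrarily close to a spline scaling function. In the constructed models, the unregularized Papoulis–Gerchberg iteration converges on every bounded interval for arbitrary square-integrable noise.

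## 1 Introduction

A band-limited signal is determined by any segment, but it does not depend continuously on that segment. Even under an energy bound, the range of reliable extrapolation grows at most logarithmically with the precision of the data [9]. The sharp stability estimates for analytic and entire functions [1], [4] likewise require an a priori bound.

Xia, Kuo and Zhang [18] proposed wavelet subspaces as an alternative model, and carried the Papoulis–Gerchberg (PG) algorithm over to them; see also [12]. Lin and Kuo [11] identified the component of a scale-limited signal that a segment determines. They regarded its recovery as ill-posed and regularized it. They also left open how the extrapolation range $\Pi$ is related to the window $T$, the scale $J$ and the regularity. For compactly supported scaling functions, the local linear independence theorems of Meyer [13], Lemarié and Malgouyres [10], and Dobrić, Gundy and Hitczenko [5] give stable continuation across the dyadic cells that meet the window. However, these models contain nonzero signals that vanish on the window.

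We show that the scale-limited framework contains models with neither defect. In them, the energy on any interval controls a polynomially weighted energy on the whole line. Recovery in the norm of $L^2(\mathbf R)$ is still ill-posed, because the observation operator is compact, but recovery on every bounded interval is well-posed. We determine the best weight exponent for each Sobolev regularity. This gives the relationship asked for in [11], for noisy data and the best choice of model.

Inequalities of this type are known for trigonometric sums with a discrete spectrum, from Ingham [7] to Meyer's $p$-coherent sets [14]. We know of none for a multiresolution analysis.

The idea is as follows. Each high-frequency band of a scale-limited signal carries a filtered copy of the low-frequency band. If that filter is a delay, the window sees a distant part of the signal. This is easy to arrange in a shift-invariant space. The two-scale relation, however, repeats every choice at all scales. It creates infinitely many further bands with rough filters, and each of these needs delayed copies of its own. We close this recursion by reading the binary digits of the frequency as a word with nested brackets, in which an inserted pair of brackets produces a delay.

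Section 2 defines stable models and prepares the weighted estimates. The scaling function is constructed in Section 3, and stability is proved in Section 4. Section 5 gives lower bounds valid for every multiresolution analysis. Section 6 treats the PG algorithm, and Section 7 concludes.

## 2 Stable Scale-limited Models

Write $e(x)=e^{2\pi ix}$, $\hat f(\xi)=\int f(t)e(-t\xi)\,dt$ and $\langle t\rangle=1+|t|$. The inverse Fourier transform of $g$ is $\check g$. The norms of $L^2(\mathbf R)$ and $L^2[-T,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$.

A multiresolution analysis (MRA) is an increasing sequence of spaces $\mathcal P_J\subset L^2(\mathbf R)$, with dense union and trivial intersection, such that $\{2^{J/2}\phi(2^Jt-k)\}_{k\in\mathbf Z}$ is an orthonormal basis of $\mathcal P_J$. Let $\mathbf P_J$ be the orthogonal projection onto $\mathcal P_J$, and let $\mathbf P_T$ be truncation to $[-T,T]$. As in [11], put $H=\mathbf P_T\mathbf P_J$ and let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $HH^*$.

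Let $A(T,\Pi,J)\le\infty$ be the least constant such that
$$\|f\|_\Pi\le A(T,\Pi,J)\,\|f\|_T,\qquad f\in\mathcal P_J .$$
No method has worst-case noise amplification below $A$, since zero data are consistent with both $f$ and $-f$ at noise level $\|f\|_T$. In the band-limited model $A=\infty$ whenever $\Pi>T$, because band-limited functions are dense in $L^2[-\Pi,\Pi]$.

For $s\geq 0$, we call an MRA *$s$-stable* if
$$\int_{\mathbf R}|f(t)|^2\langle t\rangle^{-s}dt\le C\int_{-1}^1|f(t)|^2dt,\qquad f\in\mathcal P_0. \tag{2.1}$$

**Lemma 1** *An $s$-stable MRA has the following properties.*

1. *For every $J$ and every interval $I$ of positive length, $\int|f|^2\langle t\rangle^{-s}dt\le C_{I,J}\int_I|f|^2dt$ for all $f\in\mathcal P_J$.*
2. *$A(T,\Pi,J)^2\le C(\Pi/T)(2^J\Pi)^{s-1}$ whenever $2^{-J}\le T\le\Pi$.*
3. *$\lambda_k\ge c_{T,J}\langle k\rangle^{-s}$ for all $k$, with $c_{T,J}>0$.*

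*Proof:* The interval $I$ contains some $2^{-j}[n-1,n+1]$ with $j\ge J$. Applying (2.1) to $f(2^{-j}(\cdot+n))$ gives Property 1.

For the other properties we rescale to $J=0$. By (2.1), $\|f\|_\Pi^2\le C\Pi^s\int_{n-1}^{n+1}|f|^2$ for each integer $|n|\le T-1$. Summing over these at least $T/2$ integers gives Property 2.

For large $k$, each $\phi(\cdot-n)$ with $|n|\le k$ has at least $3/4$ of its energy in $[-2k,2k]$. Taking the trace of the form $\|f\|_{2k}^2$ on their span, we find a subspace of dimension $k+1$ on which $\|f\|_{2k}^2\ge\|f\|^2/2$. Property 3 follows from Property 1 and the min-max principle. □

For functions $g$ of the frequency variable and $\sigma>1$, put
$$[g]_\sigma^2=\int|\check g(t)|^2\langle t\rangle^{-\sigma}dt .$$
This is a norm of the Sobolev space $H^{-\sigma/2}$. It is translation invariant, and a fixed dilation changes it by a bounded factor. We use two standard facts, the multiplier theorem and the localization principle [15], and a consequence of the second.

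* **(F1)** $[\theta g]_\sigma\lesssim\|\theta\|_{C^N}[g]_\sigma$ for an integer $N\ge\sigma$. Also $[\theta g]_\sigma\lesssim\|\theta\|_{H^{\sigma/2}}[g]_\sigma$.
* **(F2)** For $\theta\in C_c^\infty$, $\sum_{n\in\mathbf Z}[\theta(\cdot-n)g]_\sigma^2\lesssim[g]_\sigma^2$. The two sides are comparable if $\sum_n\theta(\cdot-n)=1$.
* **(F3)** If every unit interval meets a bounded number of the supports of the $g_i$, then $[\sum g_i]_\sigma^2\lesssim\sum[g_i]_\sigma^2$.

For $s>1$ we also have
$$\sum_{k\in\mathbf Z}\langle k\rangle^{-s}\langle t-\lambda k\rangle^{-s}\lesssim\langle t\rangle^{-s}\qquad\text{uniformly in }0<\lambda\le1. \tag{2.2}$$
This is clear for $|t|\le1$, and for the terms with $|\lambda k|\le|t|/2$. The other terms sum to $O(\lambda^s|t|^{-s}\lambda^{-1})$.

Fix a smooth even $\chi\geq 0$, supported in $[-3/5,3/5]$, with $\sum_n\chi(\cdot-n)=1$. Then $\chi_1(\xi)=\chi(\xi)-\chi(2\xi)$ is supported in $1/5\le|\xi|\le3/5$. For $l\ge0$ and $k\in\mathbf Z$, define
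$$h_{l,k}(\xi)=2^{-l(s-1)/2}\langle k\rangle^{-s/2}\chi_1(2^l\xi)\,e(k2^{l-1}\xi).$$

**Lemma 2** *Suppose that $s>1$ is not an odd integer. For $g\in L^2(\mathbf R)$,*
$$[\chi g]_s^2\lesssim\sum_{l,k}[h_{l,k}g]_s^2+[g]_{s+1}^2, \tag{2.3}$$
$$\sum_{p\ge0}\sum_{l,k}[h_{l,k}(\cdot/2^p)g]_s^2\lesssim[g]_s^2+\sum_{l,k}[h_{l,k}g]_s^2. \tag{2.4}$$

*Proof:* Let $F$ and $F_l$ be the inverse transforms of $\chi g$ and $\chi_1(2^l\cdot)g$. Then $F=\sum_{l\ge0}F_l$, with uniform convergence of each derivative. Put $G_l=F_l(2^l\cdot)$ and
$$a_l^2=\int|F_l|^2(2^l+|t|)^{-s}dt=2^{l(1-s)}\int|G_l|^2\langle t\rangle^{-s}dt .$$
The spectrum of $G_l$ lies in $[-3/5,3/5]$. Hence $G_l(t)=\sum_kG_l(k/2+x)S(t-k/2-x)$ for every $x$, with a fixed Schwartz function $S$. It follows that
$$\int|G_l|^2\langle t\rangle^{-s}dt\lesssim\sum_k\langle k\rangle^{-s}|G_l(k/2+x)|^2,\qquad |x|\le1.$$
Averaging over $|x|\le2^{-l}$ gives $a_l^2\lesssim\sum_k[h_{l,k}g]_s^2$. Since $G_l$ is reproduced by convolution with a fixed Schwartz function, we also have, for each fixed $n$,
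$$|F_l^{(n)}(t)|\lesssim2^{l((s-1)/2-n)}a_l,\qquad|t|\le2^l. \tag{2.5}$$

Let $M\ge1$ be the integer with $2M-1<s<2M+1$, and let $\mathcal T$ denote the Taylor polynomial of degree $M-1$ at $0$. The coefficients of $\mathcal TF$ are $O([g]_{s+1})$, so $\int|\mathcal TF|^2\langle t\rangle^{-s}dt\lesssim[g]_{s+1}^2$. To prove (2.3), it remains to show that
$$\sum_{i\ge0}2^{-is}\|F-\mathcal TF\|_{2^i}^2\lesssim\sum_la_l^2 .$$
For each $i$ write
$$F-\mathcal TF=\sum_{l\le i}F_l-\sum_{l\le i}\mathcal TF_l+\sum_{l>i}(F_l-\mathcal TF_l).$$
By (2.5), the $l$-th term of either of the last two sums has $L^2[-2^i,2^i]$ norm $\lesssim2^{is/2}2^{-\beta|i-l|}a_l$, where
$$\beta=\min\{(s+1)/2-M,\ M-(s-1)/2\}>0.$$
Young's inequality handles these sums. For the first sum, (F3) applied to the transforms of the functions $F_l(2^i\cdot)$ gives
$$\Big\|\sum_{l\le i}F_l\Big\|_{2^i}^2\lesssim\sum_{l\le i}\int|F_l|^2\langle t/2^i\rangle^{-s-1}dt .$$
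Since $\sum_{i\ge l}2^{-is}\langle t/2^i\rangle^{-s-1}\lesssim(2^l+|t|)^{-s}$, this proves (2.3).

In (2.4), the terms with $l>p$ satisfy $h_{l,k}(\cdot/2^p)=2^{-p(s-1)/2}h_{l-p,k}$, so the last sum bounds them. For $l\le p$, (2.2) gives
$$\sum_k[h_{l,k}(\cdot/2^p)g]_s^2\lesssim2^{-l(s-1)}[\chi_1(2^{l-p}\cdot)g]_s^2 .$$
Finally, $\sum_{i\ge0}[\chi_1(2^{-i}\cdot)g]_s^2\lesssim[g]_s^2$ by (F1) and (F2). □

## 3 Construction of the Scaling Function

Fix $\gamma$ and $s$ such that
$$1<2\gamma<s,\qquad s\text{ is not an odd integer},\qquad s<2\gamma+1\ \text{ or }\ \gamma\in2\mathbf Z. \tag{3.1}$$
The last condition ensures that $|\xi|^\gamma$ is locally in $H^{s/2}$. Put $Q=2^L$ and $b=Q/16-2$, where the integer $L\ge6$ is so large that $b^{-s}\le Q^{-2\gamma}$. A parameter $0<\delta\le1$ will be chosen last. In Sections 3 and 4, implied constants may depend on $\gamma$, $s$, $L$ and the fixed cutoffs, but not on $\delta$.

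A *letter* is an integer whose $L$-bit binary expansion begins with $01$ and ends with $01$. There are $Q/16$ letters. We designate one as an opening bracket and one as a closing bracket, and call the other $b$ letters *digits*. A *word* is a finite, possibly empty, sequence of letters $u=u_0u_1\cdots$, of length $|u|$.

Brackets are matched in the usual way. The *reduction* $\bar u$ is obtained by deleting every matched pair together with everything between its two brackets. A word is *closed* if all its opening brackets are matched. The subword strictly inside a matched pair reduces to a string of digits, which is the *label* of the pair.

List the digit strings $d$, including the empty one, by increasing length. We use this list in two ways.

* Matching it with $0,1,-1,2,-2,\dots$ gives a bijection $d\mapsto\nu(d)$ onto $\mathbf Z$, with $|\nu(d)|\le b^{|d|}\lesssim\langle\nu(d)\rangle$.
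* Matching it with the pairs $(l,k)$, listed by increasing $(l+1)^2\langle k\rangle$, gives a bijection with $b^{|d|}\asymp(l+1)^2\langle k\rangle$. Indeed, the number of pairs with $(l+1)^2\langle k\rangle\le X$ is comparable to $X$ for $X\geq1$. We write $h_d=h_{l,k}$.

For a letter $a$, let $\tau_a(y)=(y+a)/Q$. Extend this to words by $\tau_{uv}=\tau_v\circ\tau_u$. For a closed word $u$, define
$$\Theta_u(y)=\sum_p\nu_p\,\tau_{u_0\cdots u_{p-1}}(y),\qquad D(u)=\sum_p\nu_pQ^{-p}.$$
Here $p$ runs over the positions of the opening brackets, and $\nu_p$ is the value of $\nu$ at the corresponding label. Thus $\Theta_u$ is affine with slope $D(u)$, and the multiplier $e(\Theta_u)$ shifts time by $D(u)$.

If $uv$ is closed, so is $v$. If $v$ is closed, then $uv$ and $u\bar v$ have the same reduction, and the pairs opened in $u$ have the same opening positions and labels in both words. Therefore
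$$\Theta_{uv}=\Theta_{u\bar v}+\Theta_v\circ\tau_u\qquad\text{whenever }uv\text{ is closed}. \tag{3.2}$$

For a word $a$ without opening brackets, let $\mathcal W(a)=\{u:\bar u=a\}$. The series $\mathcal G(\rho)=\sum_{u\in\mathcal W(\emptyset)}\rho^{|u|}$ is continuous on $[0,Q^{-2\gamma}]$, with values in $[1,16/15]$. We can therefore choose $\rho$ in this interval so that
$$\rho\,\mathcal G(\rho)=b^{-s}.$$
Write $\mathcal G=\mathcal G(\rho)$ and $\kappa=\rho^{1/2}Q^\gamma\le1$. Each word of $\mathcal W(a)$ arises in exactly one way by placing words of $\mathcal W(\emptyset)$ in the $|a|+1$ gaps of $a$, counting both ends. Hence
$$\sum_{u\in\mathcal W(a)}\rho^{|u|}=\mathcal G\,b^{-s|a|}. \tag{3.3}$$

The next lemma says that, after averaging over the shifts $D(u)$, the weights of order $s$ and $s+1$ are equivalent. Its upper bound uses the "single big jump" argument for heavy-tailed sums [6].

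**Lemma 3** *Uniformly in words $a$ without opening brackets, in $0<\lambda\le1$ and in $g\in L^2(\mathbf R)$,*
$$\sum_{u\in\mathcal W(a)}\rho^{|u|}[e(\lambda D(u)\,\cdot)g]_s^2\lesssim b^{-s|a|}[g]_s^2, \tag{3.4}$$
$$\sum_{u\in\mathcal W(a)}\rho^{|u|}[e(\lambda D(u)\,\cdot)g]_{s+1}^2\gtrsim\lambda^sb^{-s|a|}[g]_s^2. \tag{3.5}$$

*Proof:* Let $\Pr_a$ be the probability on $\mathcal W(a)$ proportional to $\rho^{|u|}$. We first show that
$$\Pr\nolimits_a(|D-x|\le1)\lesssim\langle x\rangle^{-s}. \tag{3.6}$$
We may assume $|x|\ge2$. If $|D(u)-x|\le1$, then $|\nu_p|Q^{-p}\ge|x|/(4(p+1)^2)$ for some $p$. The length $\ell$ of that label satisfies
$$b^\ell\ge\frac{|x|Q^p}{4(p+1)^2}. \tag{3.7}$$

Let $E_{p,\ell}$ be the event that a pair opens at position $p$ and has a label of length $\ell$. Deleting this pair and its contents leaves a word of $\mathcal W(a)$. That word and the deleted subword determine $u$. So (3.3) gives
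$$\Pr\nolimits_a(E_{p,\ell})\le\rho^2b^\ell\mathcal Gb^{-s\ell}\le b^{(1-s)\ell}.$$
Within $E_{p,\ell}$, vary the $\ell$ digits of the label and keep all other letters fixed. No other label changes. We obtain $b^\ell$ equally probable words, on which $D$ takes distinct values in a coset of $Q^{-p}\mathbf Z$. At most $3Q^p$ of these values lie in $[x-1,x+1]$. Hence
$$\Pr\nolimits_a(E_{p,\ell}\cap\{|D-x|\le1\})\le3Q^pb^{-s\ell}.$$
The sum over all $(p,\ell)$ satisfying (3.7) is $\lesssim|x|^{-s}\sum_pQ^{p(1-s)}(p+1)^{2s}$. This proves (3.6).

By (3.6), there is a $C_0$ such that $\Pr_a(|D|\le C_0)\ge1/2$ for all $a$. Given $x$, choose $d$ with $|\nu(d)-x|\le1$. Consider the words consisting of an opening bracket, a word $u'\in\mathcal W(d)$, a closing bracket and a word $u''\in\mathcal W(a)$. They lie in $\mathcal W(a)$ and have
$$D=\nu(d)+Q^{-1}D(u')+Q^{-|u'|-2}D(u'').$$
Restricting to $|D(u')|,|D(u'')|\le C_0$, we get
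$$\Pr\nolimits_a(|D-x|\le2C_0+1)\ge\tfrac14\rho^2\mathcal Gb^{-s|d|}\gtrsim\langle x\rangle^{-s}. \tag{3.8}$$

Now $[e(\lambda D\,\cdot)g]_\sigma^2=\int|\check g(t)|^2\langle t-\lambda D\rangle^{-\sigma}dt$. In view of (3.3), inequality (3.4) follows from (3.6) and (2.2). Inequality (3.5) follows from (3.8) with $x=t/\lambda$. □

We next attach frequency intervals to words. Put
$$\tau_-(z)=\frac14+\frac z{Q^2},\qquad\tau_+(y)=\frac{y+Q/2-1}{Q}.$$
There are integers $n_u$ and $m_v$ such that
$$\omega_u(z):=\tau_+\tau_u\tau_-(z)=\frac{z+n_u}{Q^{|u|+3}},\qquad\tau_+\tau_v(y)=\frac{y+m_v}{Q^{|v|+1}}.$$
The $n_u$ are distinct and even, the $m_v$ are distinct, and $n_u\asymp Q^{|u|}$, $m_v\asymp Q^{|v|}$. Define
$$I_u=\omega_u([-\tfrac23,\tfrac23]),\quad Y=[\tfrac15,\tfrac12-\tfrac2Q],\quad Y'=[\tfrac16,\tfrac12-\tfrac1Q],\quad Z=\tau_+((0,\tfrac12)).$$
Note that $Y'$ contains the $1/Q$-neighborhood of $Y$.

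**Lemma 4** *The intervals $I_u$ have the following properties.*

1. *They are pairwise disjoint and contained in $\tau_+(Y)$.*
2. *$I_u$ meets $\tau_+\tau_v((0,1))$ only if $u$ ends with $v$.*
3. *If $\xi\in I_u$ and $1\le i<L(|u|+3)$, then $2^i\xi\notin\pm Z+\mathbf Z$.*

*Proof:* Every letter $a$ satisfies $Q/4+1\le a\le Q/2-3$. Thus the intervals $\tau_a((0,1))$ and $\tau_-([-2/3,2/3])$ are pairwise disjoint subsets of $Y$. Properties 1 and 2 follow by cancelling last letters one at a time.

For Property 3 we may assume that $\xi=\omega_u(z)$ is not dyadic, since $Z$ is open. A nondyadic number lies in $\pm Z+\mathbf Z$ exactly when its fractional part begins with $0\,1^{L-1}0$ or $1\,0^{L-1}1$. So $2^i\xi$ lies in this set exactly when a maximal run of $L-1$ equal bits starts at bit $i+2$ of $\xi$.

The first $\Lambda=L(|u|+3)$ bits of $\xi$ consist of the block $0\,1^{L-1}$, the letters of $u$ in reverse order, and a final block. The final block is $01\,0^{2L-2}$ if $z>0$ and $00\,1^{2L-2}$ if $z<0$. No run crosses a boundary between these blocks. Hence each run starting at one of the bits $3,\dots,\Lambda$ has length at most $L-3$ or at least $2L-2$. This settles $i\le\Lambda-2$. Finally, $2^{\Lambda-1}\xi\equiv z/2\pmod1$, and $|z/2|\le1/3$. □

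Call $u$ *admissible* if $d=\bar u$ is a digit string. For such $u$, define
$$\eta(\omega_u(z))=\delta\,\kappa^{|u|}\,b^{s|d|/2}\,|z|^{-\gamma}h_d(z)\,e\big(\Theta_u(\tau_-(z))\big),\qquad|z|\le\tfrac23. \tag{3.9}$$
Put $\eta=0$ on the rest of $[0,1)$, and extend it with period one. Choose a smooth, even, 1-periodic function $\mu_0$, with $0\le\mu_0\le1$, which vanishes on $\tau_+(Y')$ and equals one outside $\pm Z+\mathbf Z$. Set
$$\mu(\xi)=\mu_0(\xi)+\eta(\xi)+\overline{\eta(-\xi)},\qquad\Phi(\xi)=|\xi|^{-\gamma}\prod_{j\ge1}\mu(\xi/2^j),$$
$$\hat\phi(\xi)=\Phi(\xi)\Big(\sum_{n\in\mathbf Z}|\Phi(\xi+n)|^2\Big)^{-1/2}. \tag{3.10}$$
Since $\mu=1$ on $[-1/3,1/3]$, the product is locally finite, and $\Phi=|\xi|^{-\gamma}$ on $[-2/3,2/3]$. With $\mu\equiv1$, formula (3.10) would give an orthonormal symmetric fractional spline [16]. For even $\gamma$ that is the Battle–Lemarié function of degree $\gamma-1$ [3].

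We write $\Psi_j(\xi)=\prod_{1\le i\le j}\mu(\xi/2^i)$, with $\Psi_j=1$ for $j\le0$. This function has period $2^j$.

**Lemma 5** *Let $0\le\alpha<\gamma-1/2$. For all sufficiently small $\delta$, (3.10) defines a real scaling function $\phi\in H^\alpha$ of an MRA, and*
$$\mathcal P_0=\{f\in L^2(\mathbf R):\ \hat f=c\,\Phi\text{ for some measurable 1-periodic }c\}. \tag{3.11}$$

*Proof:* Let $M_j$ be the mean value of $|\Psi_j|^2$. The three terms of $\mu$ are never nonzero at the same point, so for $j\ge1$,
$$M_j\le M_{j-1}+2\sum_u\int_{I_u}|\Psi_{j-1}(2^j\xi)\eta(\xi)|^2d\xi .$$
Fix an admissible $u$, with $h_{\bar u}=h_{l,k}$, and put $p=j-L(|u|+3)$. If $\eta(\omega_u(z))\ne0$, then $\frac152^{-l}\le|z|\le\frac352^{-l}$. Property 3 of Lemma 4, periodicity, and the fact that $\mu=1$ on $[-1/3,1/3]$ give
$$\Psi_{j-1}(2^j\omega_u(z))=\Psi_p(2^pz)=\Psi_{p-l}(2^pz).$$
Moreover,
$$|\eta(\omega_u(z))|^2\lesssim\delta^2(l+1)^{2s}2^{l(2\gamma-s+1)},\qquad\int_{|z|\le2^{-l}}|\Psi_{p-l}(2^pz)|^2dz=2^{1-l}M_{p-l}.$$
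Since $s>2\gamma$, the integral over $I_u$ is $\lesssim\delta^2Q^{-|u|}\max_{i<j}M_i$. Since $\sum_uQ^{-|u|}\le16/15$, induction yields $M_j\le(1+C\delta^2)^j$.

For $|\xi|\le2^{j-1}$ we have $\Phi=|\xi|^{-\gamma}\Psi_j$. Therefore, for small $\delta$,
$$\int_{|\xi|\ge1/2}|\xi|^{2\alpha}|\Phi|^2d\xi\lesssim\sum_{j\ge1}2^{j(2\alpha+1-2\gamma)}M_j<\infty.$$
The sum in (3.10) is thus finite almost everywhere, and it is at least one. So $|\hat\phi|\le\min\{1,|\Phi|\}$ and $\phi\in H^\alpha$. The integer translates of $\phi$ are orthonormal and span the space (3.11). Also $\phi$ is real, because $\Phi(-\xi)=\overline{\Phi(\xi)}$.

The identity $\Phi(2\xi)=2^{-\gamma}\mu(\xi)\Phi(\xi)$ shows that the spaces $\mathcal P_J$ are nested. By [2], nested spaces generated in this way by one $L^2$ function have trivial intersection. Their union is dense if the dyadic dilates of $\{\hat\phi\ne0\}$ cover $\mathbf R$ up to a null set. Here $\hat\phi\ne0$ almost everywhere on $[-2/3,2/3]$. □

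## 4 Stable Reconstructability of Scale-limited Signals

We work in the MRA of Lemma 5. Our aim is the inequality $[\hat f]_s\le C[\hat f]_{s+1}$ on $\mathcal P_0$, from which (2.1) will follow by absorbing the tails.

For a word $v$, put $\eta_v(y)=\eta(\tau_+\tau_v(y))$ for $0<y<1$, and $\eta_v=0$ elsewhere. By Lemma 4, $\eta_v(y)\ne0$ only if $y=\tau_u\tau_-(z)$ with $|z|\le2/3$ and $uv$ admissible. In particular, $\eta_v$ is supported in $Y$, and it vanishes unless $v$ is closed. For closed $v$, (3.2) and (3.9) give
$$\eta_v=\kappa^{|v|-|\bar v|}\,e(\Theta_v)\,\eta_{\bar v}. \tag{4.1}$$
Thus, however rough $\eta_{\bar v}$ may be, the words $v$ that reduce to $\bar v$ supply exact time-shifted copies of this filter.

**Lemma 6** *If $f\in\mathcal P_0$ and $\hat f=c\,\Phi$, then*
$$\sum_d[h_d\hat f]_s^2\lesssim\delta^{-2}[\hat f]_{s+1}^2, \tag{4.2}$$
$$\sum_vQ^{-2\gamma|v|}[c\,\eta_v]_s^2\lesssim[\hat f]_{s+1}^2. \tag{4.3}$$

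*Proof:* Let $u$ be admissible with $\bar u=d$, and let $|z|\le2/3$. In the product defining $\Phi(z+n_u)$, the factor with $j=L(|u|+3)$ is $\eta(\omega_u(z))$. The earlier factors equal one by Lemma 4. The later factors equal one because their arguments lie in $[0,1/4]$. Since $c(z)=|z|^\gamma\hat f(z)$,
$$\hat f(z+n_u)=\delta\kappa^{|u|}b^{s|d|/2}\,|z+n_u|^{-\gamma}\,e\big(\Theta_u(\tau_-(z))\big)\,h_d(z)\hat f(z).$$
Apply (F2) with a cutoff that is supported in $[-2/3,2/3]$ and equals one on $[-3/5,3/5]$. Use (F1) to replace $|z+n_u|^{-\gamma}$ by $Q^{-\gamma|u|}$. This gives
$$\delta^2\sum_db^{s|d|}\sum_{u\in\mathcal W(d)}\rho^{|u|}\,[e(Q^{-2}D(u)\,\cdot)h_d\hat f]_{s+1}^2\lesssim[\hat f]_{s+1}^2 .$$
Now (3.5) yields (4.2).

Similarly,
$$\hat f(y+m_v)=|y+m_v|^{-\gamma}c(y)\eta_v(y),\qquad y\in Y'.$$
Indeed, the factor with $j=L(|v|+1)$ is $\eta_v(y)$, and when it is nonzero all other factors equal one. Using a cutoff supported in $Y'$ and equal to one on $Y$, we obtain
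$$\sum_vQ^{-2\gamma|v|}[c\,\eta_v]_{s+1}^2\lesssim[\hat f]_{s+1}^2. \tag{4.4}$$
Group the closed words $v$ by their reduction $a$. By (4.1),
$$\sum_{v\in\mathcal W(a)}Q^{-2\gamma|v|}[c\,\eta_v]_\sigma^2=\kappa^{-2|a|}\sum_{v\in\mathcal W(a)}\rho^{|v|}[e(D(v)\,\cdot)c\,\eta_a]_\sigma^2 .$$
By Lemma 3, the value at $\sigma=s$ is at most a constant times the value at $\sigma=s+1$, uniformly in $a$. Thus (4.4) implies (4.3). □

**Theorem 1** *Under (3.1), the MRA of Lemma 5 is $s$-stable for all sufficiently small $\delta>0$.*

*Proof:* Since $\phi$ is real, it suffices to consider real $f\in\mathcal P_0$. Write $\hat f=c\,\Phi$, and put
$$c_j=c\,\Psi_j,\qquad R_j(\xi)=\prod_{i>j}\mu_0(\xi/2^i).$$
Each derivative of $R_j$ is bounded uniformly in $j\ge0$, because $|\mu_0|\le1$. On $|\xi|\le\frac232^j$ we have $R_j=1$ and $c_j=|\xi|^\gamma\hat f$. Telescoping the sequence $c_jR_j$ gives the locally finite sum
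$$\hat f(\xi)=U(\xi)+\sum_{j>2L}\big(V_j(\xi)+\overline{V_j(-\xi)}\big),$$
where
$$U=|\xi|^{-\gamma}R_{2L}\,c_{2L},\qquad V_j=|\xi|^{-\gamma}R_j\,c_{j-1}\,\eta(\cdot/2^j).$$
If $j'>j>2L$, then $V_{j'}$ is supported in $2^{j'}(\tau_+(Y)+\mathbf Z)$, while $R_j$ vanishes on $2^{j'}(\tau_+(Y')+\mathbf Z)$. The supports of $V_j$ and $V_{j'}$ are therefore at distance at least $2^{j'}Q^{-2}\ge2$. By (F3),
$$[\hat f]_s^2\lesssim[U]_s^2+\sum_{j>2L}[V_j]_s^2. \tag{4.5}$$

*The term $U$.* The function $c_{2L}$ is the sum of the translates by $Q^2n$, $n\in\mathbf Z$, of $g=|\xi|^\gamma\chi(\cdot/Q^2)\hat f$. The translate with $n=0$ contributes $\chi(\cdot/Q^2)\hat f$ to $U$. By (F1) and (F3), the others contribute a function of squared norm $\lesssim\sum_{n\ne0}|n|^{-2\gamma}[g]_s^2$.

Since $|\xi|^\gamma$ is locally in $H^{s/2}$, (F1) gives $[g]_s\lesssim[\chi(\cdot/Q^2)\hat f]_s$. Apply (2.3) and (4.2) to the transform of $f(\cdot/Q^2)\in\mathcal P_0$. We conclude that
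$$[U]_s^2\lesssim[\chi(\cdot/Q^2)\hat f]_s^2\lesssim\delta^{-2}[\hat f]_{s+1}^2. \tag{4.6}$$

*The terms $V_j$.* Let $g_j$ be the restriction of $c_{j-1}\eta(\cdot/2^j)$ to the period $[0,2^j]$. It is supported in $2^j[1/4,1/2]$. Near the support of its translate by $2^jn$, the multiplier $|\xi|^{-\gamma}R_j$ has $C^N$ norm $\lesssim(2^j\langle n\rangle)^{-\gamma}$. Since $2\gamma>1$, (F1) and (F3) give
$$[V_j]_s^2\lesssim2^{-2\gamma j}[g_j]_s^2 .$$

Write $j=L(q+1)+i$ with $L<i\le2L$ and $q\ge0$. By Lemma 4, $g_j$ is carried by two families of intervals: the intervals $2^jI_u$ with $|u|<q$, and the intervals $2^j\tau_+\tau_v((0,1))$ with $|v|=q$. All these intervals are disjoint and have length at least one. By (F3), we may estimate the corresponding pieces separately.

Consider first an admissible $u$ with $|u|<q$ and $\bar u=d$. Then $p=j-L(|u|+3)\ge1$. Lemma 4 gives $c_{j-1}=c_p$ on $2^jI_u$, and $c_p$ has period $2^p$. Hence, for $|\zeta|\le\frac232^p$,
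$$2^{-\gamma j}g_j(\zeta+2^pn_u)=\delta Q^{-3\gamma}\rho^{|u|/2}b^{s|d|/2}\,e\big(\Theta_u(\tau_-(\zeta/2^p))\big)\,h_d(\zeta/2^p)\hat f(\zeta).$$
The pair $(p,u)$ determines $j$. Sum the squared norms over $u\in\mathcal W(d)$ by (3.4), with $\lambda=Q^{-2}2^{-p}$, and then use (2.4) and (4.2). The total contribution of these pieces to (4.5) is
$$\lesssim\delta^2\sum_{p\ge0}\sum_d[h_d(\cdot/2^p)\hat f]_s^2\lesssim\delta^2[\hat f]_s^2+[\hat f]_{s+1}^2. \tag{4.7}$$

Consider next a word $v$ with $|v|=q$. Lemma 4 and periodicity give
$$g_j(2^i(y+m_v))=c_i(2^iy)\,\eta_v(y),\qquad0<y<1 .$$
The pair $(i,v)$ determines $j$, and $i$ takes only $L$ values. Moreover, $\hat f(2^iy)=2^{-i\gamma}c_i(2^iy)\Phi(y)$ is the transform of an element of $\mathcal P_0$. By (4.3) for that element, these pieces contribute
$$\lesssim\sum_{L<i\le2L}\sum_vQ^{-2\gamma|v|}[c_i(2^i\cdot)\eta_v]_s^2\lesssim[\hat f]_{s+1}^2. \tag{4.8}$$

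*Absorption.* By (4.5)–(4.8),
$$[\hat f]_s^2\le C\delta^2[\hat f]_s^2+C\delta^{-2}[\hat f]_{s+1}^2,$$
with $C$ independent of $\delta$. The left side is finite because $f\in L^2$. If $C\delta^2\le1/2$, we obtain
$$\int|f|^2\langle t\rangle^{-s}dt\le C_1\int|f|^2\langle t\rangle^{-s-1}dt,\qquad C_1=2C\delta^{-2}.$$
The region $|t|\ge2C_1$ contributes to the right side at most half of the left side. Hence
$$\int|f|^2\langle t\rangle^{-s}dt\le2C_1\|f\|_{2C_1}^2 .$$
Applying this to $f(\cdot/2^j)\in\mathcal P_0$, with a fixed $j\ge0$ such that $2^j\ge2C_1$, proves (2.1). □

Two choices of the parameters now give our main existence result.

**Theorem 2**

1. *For every $\alpha\ge0$ and $s>2\alpha+1$, there is an $s$-stable MRA with a real scaling function $\phi\in H^\alpha$.*
2. *Let $\gamma\ge2$ be an even integer, let $r\ge1$ be an integer, and let $s>2\gamma+4r$. There is an $s$-stable MRA with a real scaling function $\phi\in C^{\gamma-2}$ such that*
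$$|\phi^{(i)}(t)|\le C\langle t\rangle^{-r},\qquad0\le i\le\gamma-2 .$$
*This $\phi$ can be taken arbitrarily close, uniformly and in $L^2$, to the Battle–Lemarié scaling function of degree $\gamma-1$.*

*Proof:* Decreasing $s$ strengthens (2.1), so we may assume that $s$ is not an odd integer. For Part 1, choose $\gamma$ with $\max\{2\alpha+1,s-1\}<2\gamma<s$, and apply Lemma 5 and Theorem 1.

In Part 2, condition (3.1) holds. Since $\kappa^2\le b^{-s}Q^{2\gamma}$, we have $\kappa Q^{2r}<1$ for all large $L$. In (3.9), with $h_d=h_{l,k}$, both $|k|$ and $|D(u)|$ are $O(b^{|u|})$. Each differentiation in $\xi=\omega_u(z)$ therefore costs a factor $O(2^lQ^{2|u|})$. So the piece of $\eta$ on $I_u$ is smooth, with $C^r$ norm
$$\lesssim\delta(\kappa Q^{2r})^{|u|}(l+1)^s\,2^{l(\gamma+r-(s-1)/2)}\lesssim\delta(\kappa Q^{2r})^{|u|}.$$
The pieces have disjoint supports and their norms tend to zero. Hence $\eta\in C^r$ and $\|\eta\|_{C^r}\lesssim\delta$.

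Take $\delta$ so small that Theorem 1 applies and $|\mu|\le1$. Then $\prod_j\mu(\xi/2^j)$ has bounded derivatives up to order $r$. Thus $\Phi_1=(\sin\pi\xi)^\gamma\Phi$ is in $C^r$, and its derivatives of order at most $r$ are $O(\langle\xi\rangle^{-\gamma})$. Also $\Phi_1$ is bounded below on $[-1/2,1/2]$. Formula (3.10) is unchanged when $\Phi$ is replaced by $\Phi_1$. So $|\hat\phi^{(n)}(\xi)|\lesssim\langle\xi\rangle^{-\gamma}$ for $n\le r$, which gives the stated smoothness and decay.

Finally, let $L\to\infty$, choosing $\delta$ as above for each $L$. The interval $Z$ shrinks to $1/2$, so $\Phi(\xi)\to|\xi|^{-\gamma}$ almost everywhere. Throughout, $|\Phi|\le|\xi|^{-\gamma}$ and $|\hat\phi|\le\min\{1,|\xi|^{-\gamma}\}$. By dominated convergence, $\hat\phi$ tends in $L^1$ and $L^2$ to the transform of the Battle–Lemarié function. □

By Lemma 1, every signal in these models is determined by every segment. In the notation of [11], $\mathcal U_J=\mathcal P_J$ for all $T$ and $J$. The eigenvalues $\lambda_k$ decay at most polynomially, whereas in the band-limited case they decay faster than exponentially [17]. Taking $\gamma=4$ shows that an arbitrarily small change of the cubic spline scaling function makes extrapolation to every bounded interval well-posed.

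## 5 Relationship between Range, Scale and Regularity

We now show that the exponent in Part 1 of Theorem 2 is optimal. No decay of $\phi$ is assumed.

**Theorem 3** *Consider any MRA with scaling function $\phi\in H^\alpha$, where $\alpha\ge0$. There is a constant $c>0$, depending on $\phi$ and $\alpha$, such that*
$$A(T,\Pi,J)^2\ge c\,\frac\Pi T\,\frac{(2^J\Pi)^{2\alpha}}{(\log(2^J\Pi))^{2\alpha+1}}\qquad\text{whenever }2^{-J}\le T\le c\Pi. \tag{5.1}$$
*For fixed $T$ and $J$, we also have $A(T,\Pi,J)^2/\Pi^{2\alpha+1}\to\infty$ as $\Pi\to\infty$. In particular, the MRA is not $s$-stable for any $s\le2\alpha+1$.*

*Proof:* By rescaling and monotonicity in $T$, we may assume $J=0$ and $T\ge1$. Recall that $\sum_n|\hat\phi(\xi+n)|^2=1$, and that $\hat\phi(2^l\xi)=B_l(\xi)\hat\phi(\xi)$ with $B_l$ 1-periodic and $|B_l|\le1$. In particular $|\hat\phi(\xi/2)|\ge|\hat\phi(\xi)|$. So there is a set $\Sigma\subset[-1,1]$ of positive measure on which $|\hat\phi|\ge c_0>0$.

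For $l\ge1$ and $\xi\in2^{-l}\Sigma$ we have $|B_l(\xi)|\ge c_0$. Therefore
$$c_0^2(1-|\hat\phi(\xi)|^2)\le\sum_{n\ne0}|\hat\phi(2^l(\xi+n))|^2 .$$
Integration gives
$$\int_{2^{-l}\Sigma}(1-|\hat\phi|^2)\,d\xi\lesssim2^{-l}\epsilon_l^2,\qquad\epsilon_l^2:=\int_{|\xi|\ge2^{l-1}}|\hat\phi|^2d\xi=o(2^{-2\alpha l}). \tag{5.2}$$

We next use the trace argument of Landau [8]. Consider the operator that concentrates functions with spectrum in $\Sigma$ on $[-K,K]$. Its eigenvalues lie in $[0,1]$ and sum to $2K|\Sigma|$. Their squares sum to
$$\iint_{[-K,K]^2}|\check1_\Sigma(t-t')|^2\,dt\,dt'=2K|\Sigma|-o(K).$$
Hence $2K|\Sigma|-o(K)$ of them exceed $1/2$. For large $K$, there is therefore a unit vector $g_0$ with spectrum in $\Sigma$ and $\|g_0\|_K^2\ge1/2$ that vanishes at $0$ to order $N=\lceil K|\Sigma|\rceil$. Taylor's formula gives $|g_0(t)|\le\sqrt2\,(2\pi|t|)^N/N!$.

For $\Pi\ge2K$, choose $l\ge1$ with $2^lK\le\Pi<2^{l+1}K$. Put $g=g_0(\cdot/2^l)$ and let $f$ be its orthogonal projection onto $\mathcal P_0$. On $[-T,T]$ we have $|g|\le\sqrt2\,(C_2T/\Pi)^N$, where $C_2$ depends only on $|\Sigma|$. Since $\hat g$ is supported in $[-1/2,1/2]$,
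$$f(t)-g(t)=\int\hat g(\xi)e(\xi t)\Big(\overline{\hat\phi(\xi)}\sum_n\hat\phi(\xi+n)e(nt)-1\Big)d\xi .$$
On any unit interval, the expression in parentheses has $L^2$ norm $(1-|\hat\phi(\xi)|^2)^{1/2}$. Minkowski's inequality, the Cauchy–Schwarz inequality and (5.2) show that $f-g$ has norm $O(\epsilon_l)$ on every unit interval. Consequently,
$$\|f\|_T\lesssim\sqrt T\big((C_2T/\Pi)^N+\epsilon_l\big),\qquad\|f\|_\Pi\ge2^{l/2}\big(2^{-1/2}-C\sqrt K\,\epsilon_l\big). \tag{5.3}$$

For fixed $T$, fix $K$ so large that $N>\alpha$. Then $\|f\|_T=o(\Pi^{-\alpha})$ and $\|f\|_\Pi\gtrsim\Pi^{1/2}$ as $\Pi\to\infty$. This proves the limit statement. By Lemma 1, it excludes $s$-stability for $s\le2\alpha+1$.

To prove (5.1) for $\alpha>0$, take $K=\alpha|\Sigma|^{-1}\log\Pi$. If $c$ is small, then $\Pi\ge1/c$ is large, $\sqrt K\epsilon_l$ is small, and $(C_2T/\Pi)^N\le\Pi^{-\alpha}$. So (5.3) gives $A^2\gtrsim2^{l(2\alpha+1)}/T$. Since $2^l\asymp\Pi/\log\Pi$, this is (5.1).

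For $\alpha=0$, note that $\sum_n\|\phi(\cdot-n)\|_T^2\le2T+1$. Some $|n|\le\Pi/2$ therefore has $\|\phi(\cdot-n)\|_T^2\lesssim T/\Pi$, while $\|\phi(\cdot-n)\|_\Pi^2\ge1/2$ for large $\Pi$. □

Theorem 2 and Lemma 1 provide the matching upper bound. For every $\alpha\ge0$ and $\varepsilon>0$, there is one MRA with $\phi\in H^\alpha$ such that
$$A(T,\Pi,J)^2\le C\,\frac\Pi T\,(2^J\Pi)^{2\alpha+\varepsilon}\qquad\text{whenever }2^{-J}\le T\le\Pi .$$

## 6 Noisy Data Extrapolation without Regularization

Let $f\in\mathcal P_J$, and suppose that we observe $g=\mathbf P_Tf+n$. The noise $n\in L^2[-T,T]$ is arbitrary and is extended by zero. The generalized PG algorithm of [18] is
$$f^{(0)}=g,\qquad f^{(l+1)}=g+(I-\mathbf P_T)\mathbf P_Jf^{(l)} .$$
Its scale-limited iterates are $x_l=\mathbf P_Jf^{(l)}$. Outside the window, $f^{(l+1)}=x_l$.

**Theorem 4** *Suppose that the MRA is $s$-stable, and let $0<T\le\Pi$. Then $A(T,\Pi,J)<\infty$ and*
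$$\|x_l-f\|_\Pi\le A(T,\Pi,J)\Big(\|n\|+\frac{\|f\|}{\sqrt{l+1}}\Big),\qquad l\ge0 .$$
*The iterates $x_l$ converge in $L^2(\langle t\rangle^{-s}dt)$, and their limit satisfies $\|x_\infty-f\|_\Pi\le A(T,\Pi,J)\|n\|$.*

*Proof:* The constant $A$ is finite by Lemma 1. The algorithm is the Landweber iteration $x_{l+1}=x_l+\mathbf P_J(g-\mathbf P_Tx_l)$. By induction, $g-\mathbf P_Tx_l=(I-HH^*)^{l+1}g$. Hence
$$\mathbf P_T(x_l-f)=\big(I-(I-HH^*)^{l+1}\big)n-(I-HH^*)^{l+1}Hf .$$
Since $0\le HH^*\le I$, the first term has norm at most $\|n\|$. Moreover,
$$\|(I-HH^*)^{l+1}H\|^2\le\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2l+2}\le\frac1{l+1}.$$
The error bound follows because $x_l-f\in\mathcal P_J$.

By the spectral theorem, $(I-HH^*)^{l+1}g$ converges. So the restrictions of $x_l$ converge in $L^2[-T,T]$. By Property 1 of Lemma 1, $x_l$ is a Cauchy sequence in $L^2(\langle t\rangle^{-s}dt)$. □

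The limit thus attains the least possible worst-case error, with no stopping rule and no knowledge of the noise level. For fixed $T$, $J$ and error tolerance, it is accurate up to a distance of order $\|n\|^{-2/s}$.

## 7 Conclusion

There are scale-limited models in which any segment of a signal determines every other bounded segment with Lipschitz stability. For scaling functions in $H^\alpha$, the attainable weight exponents are exactly $s>2\alpha+1$. When $T\ge2^{-J}$ and $\Pi/T$ is large, the best amplification of noise energy is $(\Pi/T)(2^J\Pi)^{2\alpha}$, up to an arbitrarily small power of $2^J\Pi$.

These results concern continuous-time observations and specially constructed filters. We have not optimized the constants, and we make no claim of numerical efficiency. The well-localized examples in Part 2 of Theorem 2 use a larger $s$ than Part 1 does. The best exponent under simultaneous regularity and decay requirements remains open.
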